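\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\graph}{graph}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fs}{f_\star}

\begin{document}

\title{Relaxed generative priors for inverse problems: optimal error bounds and the price of an unknown noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aslan, van Leeuwen, Mosk and Salanevich proposed to regularize phase retrieval and similar problems by penalizing the distance to the range of a generative model. Their error bound, however, is smallest when the penalty is switched off. Under their bi-Lipschitz assumptions, we determine the worst-case error of this method for every penalty weight, up to an absolute constant. For Gaussian noise we find the minimax error over all methods, including logarithmic factors, and attain it with a weight chosen without knowing the model bias. We also determine the loss caused by an unknown noise level. With $\ell$-fold oversampling and bi-Lipschitz constant $\alpha$, it is of order $\alpha^{2/(\ell-1)}$, unless discarding the model costs less.
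\end{abstract}

\section{Introduction}

Detectors in diffraction imaging and ptychography record the intensity of a wave and lose its phase. Recovering an object from such data is the \emph{phase retrieval problem}, which can be badly conditioned even when its solution is unique~\cite{grohs}. A generative model of the object can improve the conditioning~\cite{bora,hand}. Real objects rarely fit the model exactly, so one has to decide how far to trust it.

To make this precise, let $y=\A(\fs)+\varepsilon$ be noisy measurements of a signal $\fs$, where $\A\colon\R^n\to\R^m$ may be non-linear. Let $\G\colon\R^k\to\R^n$, $1\le k<n$, be a generative model. Complex spaces are regarded as real spaces of twice the dimension. Aslan, van Leeuwen, Mosk and Salanevich~\cite{aslan} study the unified formulation
\begin{equation}\label{eq:unified}
\min_{z,f}\ \|\A(f)-y\|^2+\lambda^2\|\G(z)-f\|^2 .
\end{equation}
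Its solution $\tilde f_\lambda$ is the least squares estimate for $\lambda=0$ and the best fit within the model for $\lambda=\infty$. Related relaxations appear in~\cite{dhar,duff}.

Suppose that $\A$, $\G$ and $\A\circ\G$ are bi-Lipschitz with constants $\alpha$, $\beta$ and $\gamma$. Write $\kappa=\beta\gamma$, $\sigma=\|\varepsilon\|$, and $b=\min_z\|\G(z)-\fs\|$ for the bias. The bounds of~\cite[Lemmas 1--3]{aslan} are
\begin{align}
\|\tilde f_\lambda-\fs\|&\le 2\alpha\sigma+\alpha\lambda b,\label{eq:old1}\\
\|\tilde f_\infty-\fs\|&\le 2\kappa\sigma+(1+2\alpha\kappa)b.\label{eq:old2}
\end{align}
The main one, \eqref{eq:old1}, increases with $\lambda$ and so shows no benefit from the model. The authors leave open whether $\lambda\propto\sigma$ activates the model at high noise, and how to choose $\lambda$ when the noise level is unknown.

The closest other results come from optimal recovery. Cohen, Dolbeault, Mula and Somacal~\cite[Theorem 2.3]{cohen} proved \eqref{eq:old2} for general non-linear models. For linear $\A$ and $\G$, Foucart and Liao~\cite{foucart} compute the optimal weight from known bounds on both $b$ and $\sigma$. Guarantees for phase retrieval with generative priors, such as~\cite{hand,liu}, concern random measurement matrices. Unknown noise variance has been treated for collections of linear models in~\cite{baraud}, and the choice of the complexity of a linear generative model for denoising in~\cite{gunn}. We are not aware of minimax results for the non-linear setting of~\cite{aslan}.

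This paper gives matching upper and lower bounds in that setting.
\begin{itemize}
\item For bounded noise, we find the worst-case error of $\tilde f_\lambda$ for every $\lambda$ (Theorem~\ref{thm:det}). The bound contains \eqref{eq:old1} and \eqref{eq:old2}, and shows that $\lambda\propto\sigma$ does activate the model.
\item For Gaussian noise of variance $\tau^2$, a choice of $\lambda$ that does not use $b$ has error at most a constant times
\[
\min\Big\{\alpha\tau\sqrt{n\log(e\alpha)},\ \kappa\tau\sqrt{k\log(e\gamma)}+\alpha\kappa b\Big\}
\]
(Theorem~\ref{thm:main}). By contrast, \eqref{eq:old1} is at least of order $\alpha\tau\sqrt m$. The exact rate is slightly smaller than the displayed one, and no method improves on it (Theorem~\ref{thm:lower}).
\item If $\tau$ is unknown too, the same rate is attained once $m\ge n(1+2\log\alpha)$. For every integer oversampling ratio $m/n\ge3$ we find the exact order of the loss (Theorems~\ref{thm:main} and~\ref{thm:price}).
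\end{itemize}

Section~\ref{sec:upper} proves the upper bounds and ends with a version for intensity measurements. Section~\ref{sec:lower} proves the lower bounds for Gaussian noise, and Section~\ref{sec:end} discusses what remains open.

\section{Reconstruction guarantees}\label{sec:upper}

A map is \emph{$a$-bi-Lipschitz} if it multiplies every Euclidean distance by a factor in $[1/a,a]$. Fix $\alpha,\beta,\gamma\ge1$ with $\kappa=\beta\gamma\le\alpha$, the regime in which the model is useful~\cite[Remark 2]{aslan}. We call $(\A,\G)$ \emph{admissible} if $\A$, $\G$ and $\A\circ\G$ are $\alpha$-, $\beta$- and $\gamma$-bi-Lipschitz, respectively. Put $M=\G(\R^k)$ and $\delta(f)=\dist(f,M)$, so that $b=\delta(\fs)$. Admissibility gives
\begin{equation}\label{eq:model}
\|g-g'\|\le\kappa\|\A(g)-\A(g')\|,\qquad g,g'\in M.
\end{equation}
The set $M$ is closed and the objectives are coercive, so $\tilde f_\lambda$ exists. Our bounds hold for any choice of global minimizers. We write
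\[
u(f)=\A(f)-\A(\fs),\qquad E_\lambda=\|\tilde f_\lambda-\fs\|,
\]
and $g_\star$ denotes a point of $M$ nearest to $\fs$.

The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. The vector $\xi$ is standard Gaussian. We use the following standard facts~\cite{vershynin}.
\begin{itemize}
\item[(F1)] A ball of radius $s$ in $\R^p$ is covered by at most $(1+2s/r)^p$ balls of radius $r$. It contains an $r$-separated set of at least $(s/r)^p$ points.
\item[(F2)] A ball of radius $r\sqrt p$ in $\R^p$ has volume at most $(\sqrt{2\pi e}\,r)^p$, hence standard Gaussian measure at most $(\sqrt e\,r)^p$.
\item[(F3)] If $T\subset B(0,s)$ is covered by $e^H\eta^{-p}$ balls of radius $\eta s$ for each $\eta\in(0,1]$, then $\E\sup_{x\in T}\langle\xi,x\rangle\le Cs\sqrt{H+p}$.
\item[(F4)] An $L$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
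\end{itemize}

\subsection{Bounding the error for every weight}

For $\lambda\in[0,\infty]$, define the noise and bias factors
\begin{align*}
N_\lambda&=\min\{\alpha,\ \max\{\kappa,\alpha\kappa/\lambda\}\},\\
B_\lambda&=\min\{\alpha^2\lambda^2,\ \alpha\lambda,\ \alpha\kappa\}.
\end{align*}

\begin{theorem}\label{thm:det}
For every admissible pair, every $\fs$ and every $\varepsilon$,
\begin{align}
E_\lambda&\le2\alpha\sigma+\min\{\alpha\lambda,2\alpha^2\lambda^2\}\,b &&(\lambda<\infty),\label{eq:det1}\\
E_\lambda&\le2\kappa\sigma+(1+2\alpha\kappa)b\notag\\
&\quad+\frac{1+\alpha\kappa}{\lambda}\big(\sigma+\min\{\lambda,\alpha\}b\big)&&(\lambda>0).\label{eq:det2}
\end{align}
In particular, $E_\lambda\le5(N_\lambda\sigma+B_\lambda b)$. Conversely, for all $\lambda,\sigma,b$ there are a linear admissible pair, a signal of bias $b$ and a noise vector of norm $\sigma$ for which $E_\lambda\ge\frac1{12}(N_\lambda\sigma+B_\lambda b)$.
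\end{theorem}

\begin{proof}
Let $\rho=\|\A(\tilde f_\lambda)-y\|$, $\tilde\delta=\delta(\tilde f_\lambda)$ and $\tilde u=u(\tilde f_\lambda)$. For finite $\lambda$, comparing the objective with its values at $\fs$ and $g_\star$ gives
\begin{equation}\label{eq:compare}
(\rho^2+\lambda^2\tilde\delta^2)^{1/2}\le\sigma+\min\{\lambda,\alpha\}b.
\end{equation}
For $\lambda=\infty$ we have $\tilde\delta=0$ and $\rho\le\sigma+\alpha b$.

We first prove \eqref{eq:det1}. By \eqref{eq:compare}, $\|\tilde u\|\le\rho+\sigma\le2\sigma+\lambda b$. Since $\delta$ is $1$-Lipschitz, $b^2-\tilde\delta^2\le2b(b-\tilde\delta)\le2b\alpha\|\tilde u\|$. Expanding the comparison with $\fs$ therefore yields
\[
\|\tilde u\|^2\le2\langle\varepsilon,\tilde u\rangle+\lambda^2(b^2-\tilde\delta^2)\le(2\sigma+2\alpha\lambda^2b)\|\tilde u\|.
\]
As $E_\lambda\le\alpha\|\tilde u\|$, these two bounds give \eqref{eq:det1}.

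Next, apply \eqref{eq:model} to $g_\star$ and a point of $M$ nearest to $\tilde f_\lambda$:
\[
E_\lambda\le\tilde\delta+b+\kappa(\alpha\tilde\delta+\rho+\sigma+\alpha b).
\]
Bounding $\rho$ and $\tilde\delta$ by \eqref{eq:compare} gives \eqref{eq:det2}. The bound with constant $5$ follows from \eqref{eq:det1} if $\lambda\le\kappa$ and from \eqref{eq:det2} if $\lambda\ge\kappa$.

For the converse, let $M=\R^k\times\{0\}$. We use one coordinate $x$ in $M$ and one coordinate $t$ orthogonal to $M$; both maps act isometrically on the other coordinates. Take $\fs=(0,b)$ and $\varepsilon=(\sigma,-\sigma)/\sqrt2$. If $\alpha<2$, let $\A$ and $\G$ be coordinate embeddings. Then
\[
E_\lambda\ge\max\{\sigma/\sqrt2,\ \lambda^2b/(1+\lambda^2)\},
\]
which suffices because $N_\lambda\le2$ and $B_\lambda\le4\min\{1,\lambda^2\}$.

If $\alpha\ge2$, put $a=\alpha/2$ and $\kappa'=\min\{\kappa,a\}$. Let $\mu$ be the point of $[1/a,a]$ nearest to $\lambda$, and set
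\[
\A(x,t)=(x/\kappa'+\nu t,\ \mu t),\qquad\nu=a\min\{1,\mu/\kappa'\}.
\]
This matrix and its inverse each have three non-zero entries of modulus at most $a$, so $\A$ is $\alpha$-bi-Lipschitz. Let $\G$ scale the coordinate $x$ by $\min\{\beta,\kappa'\}$. Then $\A\circ\G$ scales it by a factor in $[1/\gamma,1]$, and the pair is admissible. Solving \eqref{eq:unified} gives the following error in the coordinate $x$:
\[
\frac{\kappa'\sigma}{\sqrt2}+a\min\{\kappa',\mu\}\,\frac{\lambda^2b+\mu\sigma/\sqrt2}{\lambda^2+\mu^2}.
\]
This is at least
\[
\begin{cases}
a\sigma/\sqrt8+a^2\lambda^2b/2,&\lambda\le1/a,\\
a\min\{\kappa',\lambda\}\big(\sigma/(\sqrt8\lambda)+b/2\big),&1/a\le\lambda\le a,\\
\kappa'\sigma/\sqrt2+a\kappa'b/2,&\lambda\ge a.
\end{cases}
\]
Since $\kappa'\ge\kappa/2$, each line is at least $(N_\lambda\sigma+B_\lambda b)/12$.
\end{proof}

\begin{remark}
For $\lambda=\theta\sigma$ with a fixed $\theta>0$, \eqref{eq:det2} gives
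\[
E_\lambda\le2\kappa\sigma+5\alpha\kappa b+2\alpha\kappa/\theta.
\]
As $\sigma\to\infty$, the noise is thus amplified by at most $2\kappa$, as in \eqref{eq:old2}. This answers the question in~\cite[Remark 3]{aslan}.
\end{remark}

\begin{remark}
For arbitrary noise of unknown size, no method combines the merits of $\tilde f_0$ and $\tilde f_\infty$; compare~\cite{bakushinskii}. Take $\A=\operatorname{diag}(1,1/\alpha)$ and $M=\R\times\{0\}$. The data $(0,t)$ come from $(0,\alpha t)$ without noise, and also from $0\in M$ with noise of norm $|t|$. A method that is exact on noiseless data therefore amplifies noise by $\alpha$ even on $M$. For this reason we turn to random noise.
\end{remark}

\subsection{Exploiting random noise}

From now on $\varepsilon=\tau\xi$ with $\tau>0$, as in the experiments of~\cite{aslan}. For $0\le\lambda\le\kappa$ and for $\lambda=\infty$, define the effective dimensions
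\begin{align*}
d_\lambda&=\min\Big\{m,\ k\log(e\alpha)+n\log\frac{e\alpha}{\max\{1,\lambda\}}\Big\},\\
d_\infty&=\min\{m,\ k\log(e\gamma)\},
\end{align*}
and the factors
\[
v_\lambda=\alpha\sqrt{d_\lambda},\quad\omega_\lambda=\alpha\lambda,\quad v_\infty=\kappa\sqrt{d_\infty},\quad\omega_\infty=\alpha\kappa.
\]
On $[0,\kappa]\cup\{\infty\}$, $v_\lambda$ is non-increasing and $\omega_\lambda$ is non-decreasing. The minimax rate will turn out to be
\begin{equation}\label{eq:rate}
R(b,\tau)=\min_{\lambda\in[0,\kappa]\cup\{\infty\}}(v_\lambda\tau+\omega_\lambda b).
\end{equation}
It never exceeds the right-hand sides of \eqref{eq:old1} and \eqref{eq:old2} at $\sigma=\tau\sqrt m$.

\begin{lemma}\label{lem:fixed}
There is $C_1\ge10$ such that, for each $\lambda\in\{0\}\cup[1,\kappa]\cup\{\infty\}$, with probability at least $1-e^{-6d_\lambda}$,
\begin{equation}\label{eq:fixed}
E_\lambda\le C_1(v_\lambda\tau+\omega_\lambda b).
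\end{equation}
\end{lemma}

\begin{proof}
We use the usual localization argument for least squares~\cite{geer}. For finite $\lambda$, set
\[
\Phi(f)=(\|u(f)\|^2+\lambda^2\delta(f)^2)^{1/2},\quad f^\circ=\fs,\quad s_0=\lambda b.
\]
For $\lambda=\infty$, restrict $f$ to $M$ and set $\Phi(f)=\|u(f)\|$, $f^\circ=g_\star$, $s_0=\alpha b$. In both cases $\Phi(f^\circ)\le s_0$, and minimality gives
\begin{equation}\label{eq:basic}
\Phi(\tilde f_\lambda)^2\le s_0^2+2\tau\langle\xi,u(\tilde f_\lambda)-u(f^\circ)\rangle.
\end{equation}

We begin by covering $u(F_s)$, where $F_s=\{\Phi\le s\}$, by balls of radius $\eta s$, $\eta\le1$. We use (F1) throughout. For $\lambda=0$ we have $F_s\subset B(\fs,\alpha s)$, so $(3\alpha^2/\eta)^n$ balls suffice. For $\lambda=\infty$ the set $\G^{-1}(F_s)$ has diameter at most $2\gamma s$, so $(5\gamma^2/\eta)^k$ balls suffice.

For $1\le\lambda\le\kappa$, each $f\in F_s$ is within $s/\lambda$ of some $\G(z)\in B(\fs,2\alpha s)$. These $z$ lie in a ball of radius $4\alpha\beta s$, which is covered by $(1+8\alpha\beta^2\lambda)^k\le(9\alpha^4)^k$ balls of radius $s/(\beta\lambda)$. Hence $F_s$ is covered by $(9\alpha^4)^k$ balls of radius $2s/\lambda$. Covering each of these at scale $\eta s/\alpha$ shows that
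\[
(9\alpha^4)^k\big(5\alpha/(\lambda\eta)\big)^n
\]
balls suffice for $u(F_s)$.

Now let $s\ge s_0$ and $Z_s=\sup_{f\in F_s}\langle\xi,u(f)-u(f^\circ)\rangle$. By (F3) and the trivial bound $\E Z_s\le s\sqrt m$, we have $\E Z_s\le Cs\sqrt{d_\lambda}$. Also, $Z_s$ is $2s$-Lipschitz in $\xi$. If $s\ge4s_0$ and $s/2<\Phi(\tilde f_\lambda)\le s$, then \eqref{eq:basic} forces $Z_s\ge s^2/(16\tau)$. For $s\ge32C\tau\sqrt{d_\lambda}$, (F4) bounds the probability of this by $\exp(-2^{-13}s^2/\tau^2)$.

Put $s_1=4s_0+C'\tau\sqrt{d_\lambda}$ with $C'$ large, and sum over $s=2^js_1$, $j\ge1$. It follows that $\Phi(\tilde f_\lambda)\le s_1$ with probability at least $1-e^{-6d_\lambda}$. On this event $E_\lambda\le\alpha s_1$ for finite $\lambda$, and $E_\infty\le b+\kappa(s_1+\alpha b)$ by \eqref{eq:model}.
\end{proof}

\subsection{Detecting the noise level}

We estimate $\tau$ from the residual $\rho_0=\|\A(\tilde f_0)-y\|$. The range of a non-linear map can pass close to most noise vectors, so $\rho_0$ can be much smaller than $\tau\sqrt m$. This effect is controlled by
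\[
P=\alpha^{2n/(m-n)}.
\]

\begin{lemma}\label{lem:residual}
Let $m\ge2n$ and $c_1=e^{-6}/208$. With probability at least $1-2e^{-6n}$,
\[
c_1\tau\sqrt m/P\le\rho_0\le\|\varepsilon\|\le5\tau\sqrt m.
\]
\end{lemma}

\begin{proof}
The middle inequality holds by minimality. By (F4), the last one fails with probability at most $e^{-8m}$. Suppose it holds and $\rho_0<\eta\tau\sqrt m$, where $\eta=c_1/P$. Then $\varepsilon$ is within $\eta\tau\sqrt m$ of $u(\R^n)\cap B(0,6\tau\sqrt m)$. By (F1), this set is covered by $(13\alpha^2/\eta)^n$ balls of radius $\eta\tau\sqrt m$. By (F2), the probability that $\varepsilon$ lies in one of the doubled balls is at most
\[
(13\alpha^2/\eta)^n(4\eta)^m=52^n(4c_1)^{m-n}\le e^{-6n}.\qedhere
\]
\end{proof}

\subsection{Choosing the weight}

We apply the selection principle of Goldenshluger and Lepski~\cite{gl} on the grid
\[
\Lambda=\{0,\infty\}\cup\{2^j: j=0,1,\dots,\lfloor\log_2\kappa\rfloor\}.
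\]
Given a trial noise level $t$, let $\hat\lambda(t)$ minimize over $\lambda\in\Lambda$ the quantity
\[
J(\lambda)=2C_1v_\lambda t+\max_{\lambda'\in\Lambda,\,\lambda'\le\lambda}\big(\|\tilde f_\lambda-\tilde f_{\lambda'}\|-2C_1v_{\lambda'}t\big)_+.
\]
Let $Q=v_0/v_\infty$, the factor by which the model improves the rate when $b=0$. When $\tau$ is unknown, we use
\[
\hat\lambda=\begin{cases}\hat\lambda\big(P\rho_0/(c_1\sqrt m)\big),&P<Q,\\0,&P\ge Q.\end{cases}
\]
This rule uses neither $b$ nor $\tau$.

\begin{theorem}\label{thm:main}
Let $m\ge2n$. For every admissible pair, every $\fs$ and every $\tau>0$, with probability at least $1-e^{-4k}$,
\begin{align}
E_{\hat\lambda(t)}&\le C\,R(b,t)\quad\text{for all }t\ge\tau,\label{eq:main1}\\
E_{\hat\lambda}&\le C\min\{P,Q\}\,R(b,\tau).\label{eq:main2}
\end{align}
If moreover $m\ge n(1+2\log\alpha)$, then $P\le e$, so that $E_{\hat\lambda}\le CR(b,\tau)$.
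\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:residual}. There, Theorem~\ref{thm:det} gives \eqref{eq:fixed} for every $\lambda\in\Lambda$ with $d_\lambda=m$. For the other grid points we use Lemma~\ref{lem:fixed}. The total failure probability is at most
\[
3e^{-6n}+e^{-6k}+\sum_{1\le2^j\le\kappa}\Big(\frac{2^j}{e\alpha}\Big)^{6n}\le6e^{-6k}\le e^{-4k}.
\]
So assume \eqref{eq:fixed} on all of $\Lambda$, and let $t\ge\tau$.

For $\lambda'\le\lambda$, monotonicity of $v$ and $\omega$ gives $\|\tilde f_\lambda-\tilde f_{\lambda'}\|\le2C_1(v_{\lambda'}t+\omega_\lambda b)$. Hence $J(\lambda)\le2C_1(v_\lambda t+\omega_\lambda b)$. The definition of $J$ also gives $\|\tilde f_\lambda-\tilde f_{\lambda'}\|\le J(\lambda)+J(\lambda')$ for any two grid points. Thus, for every $\lambda\in\Lambda$,
\[
E_{\hat\lambda(t)}\le E_\lambda+2J(\lambda)\le5C_1(v_\lambda t+\omega_\lambda b).
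\]
Rounding $\lambda\in[0,\kappa]$ down to $\Lambda$ does not increase $\omega_\lambda$, and increases $d_\lambda$ by at most $n\le d_\lambda$. This proves \eqref{eq:main1}.

If $P<Q$, the trial level $t$ used by $\hat\lambda$ lies in $[\tau,5P\tau/c_1]$, and $R(b,t)\le(t/\tau)R(b,\tau)$. If $P\ge Q$, then $E_0\le C_1Qv_\infty\tau\le C_1QR(b,\tau)$. Both cases give \eqref{eq:main2}.
\end{proof}

\subsection{Treating intensity measurements}

The map $\A(f)=|Af|^2$ is quadratic and ignores a global phase, so it is not bi-Lipschitz for the Euclidean distance. If it is injective up to phase, it is bi-Lipschitz for $D(f,f')=\|ff^*-f'f'^*\|_F$~\cite{balan}. We now treat this case for an affine model, as used in the experiments of~\cite{aslan}. The algebraic structure removes both the logarithms and the factor $P$.

\begin{theorem}\label{thm:pr}
Let $\A(f)=|Af|^2$ on $\mathbb C^{n/2}$ be $\alpha$-bi-Lipschitz for $D$. Let $\G$ be affine, with $D(g,g')\le\kappa\|\A(g)-\A(g')\|$ on $M$ for some $\kappa\in[1,\alpha]$. Put $b=\min_{g\in M}D(\fs,g)$. There is an absolute constant $C_2$ with the following property. Let $\hat f=\tilde f_\infty$ if
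\[
D(\tilde f_\infty,\tilde f_0)\le C_2\alpha\rho_0\sqrt{n/m},
\]
and let $\hat f=\tilde f_0$ otherwise. If $m\ge C_2n$, then with probability at least $1-e^{-4k}$,
\[
D(\hat f,\fs)\le C\min\{\alpha\tau\sqrt n,\ \kappa\tau\sqrt k+\alpha\kappa b\}.
\]
\end{theorem}

\begin{proof}
We first show that a polynomial map $w\colon\R^p\to\R^m$ of degree at most two satisfies, with probability at least $1-e^{-6p}$,
\begin{equation}\label{eq:poly}
|\langle\xi,w(x)\rangle|\le C\sqrt p\,\|w(x)\|\quad\text{for all }x.
\end{equation}
The general covering bounds of~\cite{zhang} would cost a factor $\sqrt{\log m}$, so we use Dudley's random separation argument~\cite{dudley}.

Consider $N\ge2$ unit vectors of the form $w(x)/\|w(x)\|$ that are $\eta$-separated, where $\eta\le1$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $s=p+\lceil(2\pi/\eta)\log N\rceil$ hyperplanes contain none of the vectors and separate all pairs. By Warren's theorem~\cite{warren}, $s\ge p$ polynomials of degree at most two in $p$ variables take at most $(8es/p)^p$ sign patterns in $\{\pm1\}^s$. So $X=N^{1/p}$ satisfies
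\[
X\le8e\big(2+(2\pi/\eta)\log X\big)\le C\sqrt X/\eta.
\]
Hence $N\le(C/\eta)^{2p}$, and \eqref{eq:poly} follows from (F3) and (F4).

Apply \eqref{eq:poly} to $u$ and to $u\circ\G$. By (F2) and (F4) we may also assume $c\sqrt m\le\|\xi\|\le5\sqrt m$. The total failure probability is at most $4e^{-6k}\le e^{-4k}$. If $\tilde u$ minimizes $\|u-\varepsilon\|$ over one of the two ranges and $u^\circ$ is any point of that range, then
\[
\|\tilde u\|^2-\|u^\circ\|^2\le2C\tau\sqrt p\,(\|\tilde u\|+\|u^\circ\|),
\]
so $\|\tilde u\|\le\|u^\circ\|+2C\tau\sqrt p$. Consequently,
\begin{align*}
D(\tilde f_0,\fs)&\le U:=2C\alpha\tau\sqrt n,\\
V:=D(\tilde f_\infty,\fs)&\le b+2\kappa(\alpha b+C\tau\sqrt k).
\end{align*}
Moreover, \eqref{eq:poly} gives $\rho_0^2\ge\|\varepsilon\|^2-C^2\tau^2n$. For large $C_2$, the threshold in the rule therefore lies in $[2U,C'U]$ with an absolute $C'$. If $\tilde f_\infty$ is chosen, the error is $V$, and $V\le(C'+1)U$. Otherwise the error is at most $U$, and $V>U$. In both cases it is at most $(C'+1)\min\{U,V\}$.
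\end{proof}

\section{Optimality results}\label{sec:lower}

We now show that both bounds of Theorem~\ref{thm:main} are optimal over admissible pairs. An estimator is any measurable function of $y$, and it may depend on $(\A,\G)$. The plan is to find sets of noiseless data that cannot be told apart after adding noise, and then to build an admissible pair under which their preimages are far apart.

For a finite set $W\subset\R^p$, let $\Pi_{W,\tau}$ be the law of $w+\tau\xi$ with $w$ uniform on $W$. We call $W_0,W_1$ \emph{$\tau$-confusable} if $\TV(\Pi_{W_0,\tau},\Pi_{W_1,\tau})\le1/8$. This property survives increasing $\tau$ and appending zero coordinates.

We use Le Cam's argument in the following form. Suppose that two priors give data laws within total variation $1/8$, and that their signals lie in sets $F_0,F_1$ at distance at least $2r$. For any estimator $\hat f$, the two events $\{\dist(\hat f,F_i)<r\}$ are disjoint. Hence, at some point in the support of one of the priors,
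\begin{equation}\label{eq:lecam}
\PP(\|\hat f-\fs\|\ge r)\ge7/16.
\end{equation}

\subsection{Constructing hard measurement maps}

The first lemma is a version of soft covering from information theory~\cite{han}, with separated codewords.

\begin{lemma}\label{lem:code}
There is $C_0\ge400$ with the following property. Let $p\ge1$, $K\ge1$, and let $\Omega\subset\R^p$ be a Borel set with $\PP(K\xi\notin\Omega)\le1/100$. Put $\nu=\mathcal N(0,(K^2+1)I_p)$. There are disjoint non-empty sets $W_0,W_1\subset\Omega$, each of size at most $(C_0K)^p$, whose union is $\sqrt p/C_0$-separated, and
\[
\TV(\Pi_{W_0,1},\nu)+\TV(\Pi_{W_1,1},\nu)\le1/8.
\]
\end{lemma}

\begin{proof}
Let $L(w,y)$ be the density of $\mathcal N(w,I_p)$ with respect to $\nu$. The set $Y=\{\|y\|^2\le100p(K^2+1)\}$ has $\nu(Y)\ge0.99$, and for $y\in Y$,
\[
L(w,y)\le(K^2+1)^{p/2}e^{50p}\le T:=(\sqrt2e^{50}K)^p.
\]
For each $y$ we have $\E L(K\xi,y)=1$. On $Y$ the variance is therefore at most $T$.

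Draw two samples, each of $N=\lceil10^4T\rceil$ independent copies of $K\xi$. Let $\bar L$ be the average of $L(w,\cdot)$ over one sample. The expected total variation distance between its mixture and $\nu$ is
\[
\E\int(1-\bar L)_+\,d\nu\le0.01+\sqrt{T/N}\le0.02.
\]
Delete each point that lies outside $\Omega$ or within $\sqrt p/C_0$ of another of the $2N$ points. By (F2), a given point is deleted with probability at most $0.01+2N(\sqrt e/(C_0K))^p$. For large $C_0$ this is at most $0.02$, and also $N\le(C_0K)^p$.

Deleting a fraction of a sample changes its mixture by at most that fraction in total variation. The two distances and the two deleted fractions have expected sum at most $0.08$. Any outcome for which the sum is at most $0.08$ gives the required sets.
\end{proof}

Take $K=1$ and $\Omega=\{\sqrt p/400\le\|w\|\le20\sqrt p\}$, which is allowed by (F2) and Markov's inequality. Scaling by $s/(20\sqrt p)$ gives the following statement, with $c_0=1/(20C_0)$.
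\begin{itemize}
\item[(S)] If $0<s\le\tau\sqrt p$, there are disjoint $\tau$-confusable sets $W_0,W_1\subset\R^p$, each of size at most $C_0^p$. All points of their union have norms in $[c_0s,s]$ and mutual distances in $[c_0s,2s]$.
\end{itemize}

Kirszbraun's theorem~\cite{kirszbraun} extends any Lipschitz map from a subset of $\R^n$ into $\R^p$ to all of $\R^n$, with the same constant. We need the following consequence, which is the outer extension of Mahabadi, Makarychev, Makarychev and Razenshteyn~\cite{mmmr}. We include the short proof for our normalization.

\begin{lemma}\label{lem:ext}
Let $S\subset\R^n$ and let $\psi\colon S\to\R^p$ be $a$-bi-Lipschitz. There is a $3a$-bi-Lipschitz map $\R^n\to\R^{p+n}$ that equals $(\psi,0)$ on $S$.
\end{lemma}

\begin{proof}
Extend $\psi$ and $\phi=\psi^{-1}$ to $a$-Lipschitz maps on $\R^n$ and $\R^p$, and consider
\[
f\mapsto\big(\psi(f),\ (f-\phi(\psi(f)))/a\big).
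\]
The two components are $a$- and $2a$-Lipschitz. If their increments between $f$ and $f'$ are $\Delta_1$ and $\Delta_2$, then $\|f-f'\|\le a\|\Delta_1\|+a\|\Delta_2\|$.
\end{proof}

\subsection{Identifying the minimax rate}

\begin{theorem}\label{thm:lower}
Let $m\ge3n$, $b\ge0$ and $\tau>0$. There is an admissible pair with the following property. For every estimator $\hat f$, even one that knows $b$ and $\tau$, some $\fs$ with $\delta(\fs)\le b$ satisfies
\[
\PP\big(\|\hat f-\fs\|\ge c\,R(b,\tau)\big)\ge7/16.
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be the largest number in $(0,\kappa]$ with $\lambda b\le\tau\sqrt{d_\lambda}$. Either $\lambda=\kappa$ or equality holds, and in both cases
\[
R(b,\tau)\le v_\infty\tau+2\alpha\lambda b.
\]
It suffices to construct a pair for each of the two terms.

\emph{Step 1: the term $v_\infty\tau$.} Given a $\gamma$-bi-Lipschitz map $\mathcal B\colon\R^k\to\R^{m-n+k}$, set
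\[
\G(z)=(\beta z,0),\qquad\A(x,x')=(\mathcal B(x/\beta),x').
\]
This pair is admissible because $\beta\gamma\le\alpha$. By \eqref{eq:lecam}, it is enough to find $\mathcal B$ and sets $F_0,F_1\subset\R^k$ at distance at least $c\gamma\tau\sqrt{d_\infty}$ whose images are $\tau$-confusable.

Let $\gamma_0$ be a large absolute constant. If $\gamma\le\gamma_0$, let $\mathcal B$ be the coordinate embedding and take $F_i=W_i$ from (S), with $p=k$ and $s=\tau\sqrt k$. Otherwise put $a=\gamma/3$ and apply (S) with
\[
p=\min\{m-n,\lfloor k\log\gamma/\log C_0\rfloor\}\ge cd_\infty,\quad s=\tau\sqrt p.
\]
Let $r=c_0as/6$. By (F1), each of the balls $B(\pm2re_1,r)$ contains a $(2s/a)$-separated set of size at least $(c_0a^2/12)^k\ge\gamma^k\ge C_0^p$. Choose subsets $F_0,F_1$ of these two sets, and a map $\psi$ sending each $F_i$ bijectively onto $W_i$.

Distances in $F_0\cup F_1$ lie in $[2s/a,c_0as]$, and distances in the image lie in $[c_0s,2s]$. So $\psi$ is $a$-bi-Lipschitz. Lemma~\ref{lem:ext}, followed by padding with zeros, gives $\mathcal B$. The distance between $F_0$ and $F_1$ is at least $2r\ge c\gamma\tau\sqrt{d_\infty}$.

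\emph{Step 2: the term $\alpha\lambda b$.} Assume $b>0$. If $\lambda<1$, replace $(\lambda,b)$ by $(1,\lambda b)$. This shrinks the class of signals and preserves $d_\lambda$ and $\lambda b$. We may thus assume $1\le\lambda\le\kappa$ and $\lambda b\le\tau\sqrt{d_\lambda}$. Let $M=\R^k\times\{0\}$, and let $\alpha_0$ be a large absolute constant.

If $\alpha\le\alpha_0$, take coordinate embeddings for $\A$ and $\G$. Then (S) with $p=n$ and $s=\min\{b,\tau\sqrt n\}\ge c\alpha\lambda b$, together with \eqref{eq:lecam}, gives the claim.

If $\alpha>\alpha_0$, put $a=\alpha/3$, $\kappa'=\min\{\kappa,a/2\}\ge\kappa/6$, and
\begin{align*}
H&=k\log(e\alpha)+(n-k)\log(e\alpha/\lambda),\\
p&=\min\{m-n-k,\lfloor H/\log C_0\rfloor\}.
\end{align*}
Since $d_\lambda\le\min\{m,2H\}$ and $m-n-k\ge m/3$, we have $p\ge cd_\lambda$ whenever $\alpha_0\ge C_0$. Fix an absolute $c_2\le1/(24e)$ so small that $s:=c_2\lambda b\le\tau\sqrt p$, and take $W_0,W_1$ from (S). Let $r=c_0as/8$. For large $\alpha_0$ we have $r\ge b$ and $c_0a^2/16\ge e\alpha$.

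Consider the two sets
\[
B(\pm2re_1,r)\times B(\tfrac34be_1,\tfrac14b)\subset\R^k\times\R^{n-k}.
\]
They are at distance $2r$, and their points satisfy $b/2\le\delta(f)\le b$ and $\|f\|\le4r$. By (F1), each contains a $(2s/a)$-separated set of size at least
\[
\Big(\frac{c_0a^2}{16}\Big)^k\Big(\frac{\alpha}{24c_2\lambda}\Big)^{n-k}\ge e^H\ge C_0^p.
\]
Choose subsets $F_0,F_1$ of these, and a map $w$ sending each $F_i$ bijectively onto $W_i$. Define $\psi\colon M\cup F_0\cup F_1\to\R^k\times\R^p$ by
\[
\psi(x,0)=(x/\kappa',0),\qquad\psi(f)=(0,w(f))\quad(f\in F_0\cup F_1).
\]

We claim that $\psi$ is $a$-bi-Lipschitz. On $M$ this is clear, and on $F_0\cup F_1$ it follows as in Step~1. Let $f\in F_0\cup F_1$ and $g\in M$. Since $\|w(f)\|\ge c_0s=8r/a$,
\begin{align*}
\|f-g\|\le4r+\|g\|&\le\tfrac a2\big(\|w(f)\|+\|g\|/\kappa'\big)\\
&\le a\|\psi(f)-\psi(g)\|.
\end{align*}
In the other direction, $\lambda\le\kappa\le3a$ gives $s\le3c_2ab$ and $4r/\kappa'\le3c_2ab$. Since $b\le2\|f-g\|$,
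\begin{align*}
\|\psi(f)-\psi(g)\|&\le s+4r/\kappa'+\|f-g\|\\
&\le(12c_2a+1)\|f-g\|\le a\|f-g\|.
\end{align*}

As $k+p+n\le m$, Lemma~\ref{lem:ext} extends $\psi$ to an $\alpha$-bi-Lipschitz map $\A\colon\R^n\to\R^m$. Let $\G(z)=(\min\{\beta,\kappa'\}z,0)$. Then $\A\circ\G$ is a similarity with ratio in $[1/\gamma,1]$, so the pair is admissible. The sets $\A(F_0)$ and $\A(F_1)$ are $\tau$-confusable, and \eqref{eq:lecam} applies with $r\ge c\alpha\lambda b$.
\end{proof}

\subsection{Pricing an unknown noise level}

It remains to show that the factor $\min\{P,Q\}$ is necessary. For this we fold the range of $\A$ so tightly that strong noise looks like the clean measurement of another signal. Folding a curve into a space of higher dimension is an idea from analog coding~\cite{shannon}. We need a version adapted to the Gaussian measure that loses no logarithmic factor.

\begin{lemma}\label{lem:fold}
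Let $q\ge2$ be an integer, $m=(q+1)n$ and $0<\eta\le1$. There is a $(C/\eta)^q$-Lipschitz map $\Psi\colon\R^n\to\R^{qn}$ with
\[
\E\dist(\xi,\graph\Psi)^2\le C\eta^2m.
\]
\end{lemma}

\begin{proof}
For each integer $j\ge1$ with $\eta j^3\le1$, let
\[
X_j=\eta j^4\mathbb Z^q\cap B(0,j\sqrt q).
\]
The cubes of side $\eta j^4\le j$ centered at these points have disjoint interiors and lie in $B(0,2j\sqrt q)$. By (F2), $|X_j|\le(C/(\eta j^3))^q$. Moving coordinates towards zero shows that $X_j$ is connected by lattice edges and contains the origin. Traverse a spanning tree of each $X_j$ in turn, using every edge twice. This gives a closed curve through all the $X_j$, of length at most
\[
2\sum_j\eta j^4\Big(\frac{C}{\eta j^3}\Big)^q\le4C^q\eta^{1-q},
\]
because $4-3q\le-2$. Parametrize it at constant speed with period $\eta$. The resulting map $\Gamma\colon\R\to\R^q$ is $(C/\eta)^q$-Lipschitz.

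Given $w\in\R^q$, let $j=\max\{1,\lceil\|w\|/\sqrt q\rceil\}$. If $\eta j^3\le1$, rounding towards zero gives a point of $X_j$ within $\eta j^4\sqrt q$ of $w$. Otherwise the origin is within that distance. By periodicity, every $(x,w)\in\R\times\R^q$ thus has squared distance at most
\[
\eta^2+\eta^2q\,(1+\|w\|/\sqrt q)^8
\]
from the graph of $\Gamma$. For standard Gaussian $w$, the mean of this is at most $C\eta^2q$. Take $\Psi(x)=(\Gamma(x_1),\dots,\Gamma(x_n))$ and sum over the $n$ blocks.
\end{proof}

\begin{theorem}\label{thm:price}
Let $m=\ell n$ with an integer $\ell\ge3$, so that $P=\alpha^{2/(\ell-1)}$. There is an admissible pair with the following property. For every estimator $\hat f$ that does not depend on $\tau$, some $\fs$ and $\tau>0$ satisfy
\[
\PP\big(\|\hat f-\fs\|\ge c\min\{P,Q\}\,R(\delta(\fs),\tau)\big)\ge7/16.
\]
\end{theorem}

\begin{proof}
If $P$ is below an absolute constant, apply Theorem~\ref{thm:lower} with $b=0$. So assume that $P$, and hence $\alpha\ge P$, is large. Put $q=\ell-1$ and write $\R^m=\R^n\times\R^{qn}$. Let $\G(z)=(z,0)$, and let $V\subset\R^{qn}$ be the span of the first $k$ coordinates. The parameters $K\ge1$ and $a\ge5$ will be fixed in Step~2. Put $L=K\sqrt m$.

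\emph{Step 1: choosing the data.} The codimension of $V$ in $\R^{qn}$ is at least $m/3$. By (F2), there is an absolute $c_3\in(0,1)$ such that $K\xi=(x,w)$ satisfies $\dist(w,V)\ge2c_3L$ except with probability at most $1/400$. Put $\theta=\min\{1/(8C_0),c_3/2\}$.

Apply Lemma~\ref{lem:fold} with $\eta=c/K$ for a small $c$, and dilate the graph by $K$. By Markov's inequality, we obtain a $(C_3K)^q$-Lipschitz map $\Psi$ whose graph is within $\theta\sqrt m$ of $K\xi$ except with probability at most $1/400$. Likewise, $\|K\xi\|\le20L$ except with probability at most $1/400$.

Let $\Omega$ be the set defined by these three conditions, and let $W_0=\{y_j\}$ be given by Lemma~\ref{lem:code} with $p=m$. Choose $y_j'=(x_j,w_j)\in\graph\Psi$ within $\theta\sqrt m$ of $y_j$. The points $y_j'$ are $6\theta\sqrt m$-separated, and
\begin{equation}\label{eq:points}
\|y_j'\|\le21L,\qquad\dist(w_j,V)\ge c_3L\ge2\theta\sqrt m.
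\end{equation}

\emph{Step 2: building the map.} Let $f_j=a(x_j+42Le_n)$. Since $e_n\perp M$, we have $\delta(f_j)\ge21aL$ and $\|f_j\|\le63aL$. We construct $\A$ with $\A(f_j)=y_j$ as a composition of three maps.

First, set $\psi(f_j)=w_j$, and on $M$ set $\psi(z,0)=\sqrt{1-a^{-2}}\,(z,0)\in V$. On the points $f_j$ this map is $(C_3K)^q/a$-Lipschitz. For $g\in M$,
\[
\|w_j-\psi(g)\|\le21L+63aL+\|f_j-g\|\le5\|f_j-g\|.
\]
Provided that $(C_3K)^q\le a^2$, the map $\psi$ therefore extends to an $a$-Lipschitz map on $\R^n$. Then $\A_1(f)=(f/a,\psi(f))$ is $2a$-bi-Lipschitz, and it maps $M$ isometrically into $\R^n\times V$.

Second, consider the shear
\[
\A_2(x,w)=\Big(x-42L\min\Big\{1,\frac{\dist(w,V)}{c_3L}\Big\}e_n,\ w\Big).
\]
It is $C_4$-bi-Lipschitz with $C_4=1+42/c_3$, and it fixes $\R^n\times V$ pointwise. By \eqref{eq:points} it sends $\A_1(f_j)$ to $y_j'$.

Third, let $h(y_j')=y_j-y_j'$, and let $h=0$ on $\R^n\times V$. By \eqref{eq:points} and the separation of the $y_j'$, the map $h$ is $\frac12$-Lipschitz. Extend it to $\R^m$. Then $\A_3=\mathrm{id}+h$ is $2$-bi-Lipschitz.

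The composition $\A=\A_3\circ\A_2\circ\A_1$ is $4C_4a$-bi-Lipschitz and isometric on $M$, with $\A(0)=0$ and $\A(f_j)=y_j$. Now fix
\[
a=\frac{\alpha}{4C_4},\qquad K=\frac{P}{4C_3C_4}.
\]
Since $P^q=\alpha^2$ and $q\ge2$, we have $(C_3K)^q\le a^2$. Also $a\ge5$ and $K\ge1$ for large $P$. The pair $(\A,\G)$ is admissible.

\emph{Step 3: comparing two explanations.} Under the first prior, $\fs=0$ and $\tau=\sqrt{K^2+1}$. Under the second, $\fs$ is uniform on $\{f_j\}$ and $\tau=1$. By Lemma~\ref{lem:code}, the two data laws are within total variation $1/8$. By \eqref{eq:lecam}, for one of these pairs $(\fs,\tau)$ the error is at least $10aL\ge c\alpha L$ with probability at least $7/16$. On the other hand, $v_0\le\alpha\sqrt m$ gives
\begin{align*}
Q\,R\big(0,\sqrt{K^2+1}\big)&=v_0\sqrt{K^2+1}\le2\alpha L,\\
P\,R(\delta(f_j),1)&\le Pv_0\le C\alpha L.
\end{align*}
This proves the claim in either case.
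\end{proof}

\begin{remark}
For integer $m/n\ge3$, Theorems~\ref{thm:main} and~\ref{thm:price} show that an unknown noise level costs a factor of exact order $\min\{P,Q\}$. When the gain $Q$ from the model is large, this cost stays bounded if and only if $m/n$ is at least of order $\log\alpha$.
\end{remark}

\section{Conclusion and discussion}\label{sec:end}

The unified formulation \eqref{eq:unified} does combine the strengths of least squares and of reconstruction within the model. With a weight selected from the data, it attains the minimax rate \eqref{eq:rate} over admissible pairs for all levels of bias at once. Its loss from an unknown noise level has the smallest possible order.

Several limitations remain. As in~\cite{aslan}, the guarantees concern global minimizers and do not address how to compute them. The selection rules use the bi-Lipschitz constants, and their numerical constants are far from optimized. Theorem~\ref{thm:price} assumes an integer oversampling ratio. Finally, the lower bounds are worst-case statements over admissible pairs. Theorem~\ref{thm:pr} shows that intensity measurements allow better rates, and the exact rate for a given set of ptychographic probes is open.

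\begin{thebibliography}{99}

\bibitem{aslan} S.~Aslan, T.~van Leeuwen, A.~Mosk, and P.~Salanevich. PtyGenography: using generative models for regularization of the phase retrieval problem. In \emph{Proc. SampTA}, 2025. arXiv:2502.01338.

\bibitem{bakushinskii} A.~B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \emph{USSR Comput. Math. Math. Phys.}, 24, 1984.

\bibitem{balan} R.~Balan and D.~Zou. On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem. \emph{Linear Algebra Appl.}, 496, 2016.

\bibitem{baraud} Y.~Baraud, C.~Giraud, and S.~Huet. Gaussian model selection with an unknown variance. \emph{Ann. Statist.}, 37, 2009.

\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis. Compressed sensing using generative models. In \emph{Proc. ICML}, 2017.

\bibitem{cohen} A.~Cohen, M.~Dolbeault, O.~Mula, and A.~Somacal. Nonlinear approximation spaces for inverse problems. arXiv:2209.09314, 2022.

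\bibitem{dhar} M.~Dhar, A.~Grover, and S.~Ermon. Modeling sparse deviations for compressed sensing using generative models. In \emph{Proc. ICML}, 2018.

\bibitem{dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.

\bibitem{duff} M.~A.~G. Duff, N.~D.~F. Campbell, and M.~J. Ehrhardt. Regularising inverse problems with generative machine learning models. \emph{J. Math. Imaging Vision}, 66, 2024.

\bibitem{foucart} S.~Foucart and C.~Liao. Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter? arXiv:2111.02601, 2021.

\bibitem{gl} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39, 2011.

\bibitem{grohs} P.~Grohs, S.~Koppensteiner, and M.~Rathmair. Phase retrieval: uniqueness and stability. \emph{SIAM Review}, 62, 2020.

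\bibitem{gunn} S.~Gunn, J.~Cocola, O.~De~Candido, V.~Chatziafratis, and P.~Hand. Tunable latent generative priors for compressed sensing and inverse problems. arXiv:2603.07357, 2026.

\bibitem{han} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{hand} P.~Hand, O.~Leong, and V.~Voroninski. Phase retrieval under a generative prior. In \emph{Proc. NeurIPS}, 2018.

\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.

\bibitem{liu} Z.~Liu, S.~Ghosh, and J.~Scarlett. Towards sample-optimal compressive phase retrieval with sparse and generative priors. arXiv:2106.15358, 2021.

\bibitem{mmmr} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{Proc. STOC}, 2018. arXiv:1811.03591.

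\bibitem{shannon} C.~E. Shannon. Communication in the presence of noise. \emph{Proc. IRE}, 37, 1949.

\bibitem{geer} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{zhang} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

\end{thebibliography}

\end{document}
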